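# Best m-term approximation in Lizorkin–Triebel spaces by truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $0<p_0<p_1<\infty$, $0<q_0,q_1\le\infty$ and $s_0-d/p_0=s_1-d/p_1$. Hansen and Sickel showed that the widths of best $m$-term approximation of the embedding $\dot F^{s_0}_{p_0,q_0}\hookrightarrow\dot F^{s_1}_{p_1,q_1}$ have order $m^{-1/p_0+1/p_1}$, for any wavelet basis characterizing both spaces. We give a proof in which the upper bound comes from summing two geometric series. Applied to the truncated wavelet coefficients, this one estimate both counts the large coefficients and bounds the remainder. We also prove their results for the limiting embeddings with $p_0<p_1$ that involve Besov spaces, endpoints included, and the counterparts for inhomogeneous spaces on $\mathbb R^d$ and on bounded open sets. The wavelet characterization is the only property of the function spaces that is used.

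## 1 Introduction

Fix a wavelet basis $\Phi$ and a quasi-Banach space $X$ containing it. The error of best $m$-term approximation of $g\in X$ is
$$\sigma_m(g,\Phi)_X:=\inf\big\{\|g-h\,|X\|:\ h\text{ is a linear combination of at most $m$ elements of }\Phi\big\}.$$
For $Y\hookrightarrow X$, the worst case over the unit ball defines the widths
$$\sigma_m(Y,X,\Phi):=\sup\big\{\sigma_m(g,\Phi)_X:\ \|g\,|Y\|\le1\big\}.$$
We take for $Y$ and $X$ Besov or Lizorkin–Triebel spaces with parameters $(s_0,p_0,q_0)$ and $(s_1,p_1,q_1)$ in the limiting situation
$$0<p_0<p_1\le\infty,\qquad s_0-\frac d{p_0}=s_1-\frac d{p_1}=:\gamma. \tag{1}$$

After work of DeVore, Jawerth and Popov [3] and of Kyriazis [14], the order of these widths was found for all such embeddings by Hansen and Sickel [9, Thms. 1–4]. The central case is that of two Lizorkin–Triebel spaces. Their proof derives an embedding into a real interpolation space from a Gagliardo–Nirenberg inequality, dualizes it, and extends it to small exponents through $K$-functionals. It then uses interpolation of approximation spaces and Kyriazis' theorem that these spaces do not depend on $q_1$. For the other pairs they also quote the embeddings of Jawerth [12] and Franke [4] and a theorem of Kyriazis on Besov spaces.

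The shortest alternative known to us for the central case can be assembled from the theory of democratic bases, see Garrigós and Hernández [6] and Hernández and Vera [11, Thms. 2.6.1, 2.10.2]. One first proves two-sided estimates for indicator sequences, the Temlyakov property. The lower estimate places the coefficients in weak $\ell_{p_0}$. The upper estimate is fed into an abstract Jackson theorem, which decomposes the tail into blocks and sums their quasi-norms. Bahouri, Cohen and Koch [1, Sect. 3] argue by factoring through an intermediate Besov space, but this lowers the exponent.

Our proof needs none of these stages. For a suitably normalized sequence $c\ge0$ of coefficients and $p_1<\infty$, a pointwise estimate gives
$$\|\min(c,1)\,|f_{p_1,q}\|^{p_1}\le C_q\,\|c\,|f_{p_0,\infty}\|^{p_0},\qquad 0<q\le\infty. \tag{2}$$
For $q=p_1$ the left-hand side dominates the number of coefficients larger than $1$. For $q=q_1$ it dominates the $p_1$-th power of the error made by keeping only those coefficients. That is the whole upper bound. With a different weight, the same pointwise estimate also proves the Jawerth and Franke embeddings. It replaces the interpolation arguments of [4, 12] and the rearrangement arguments of [8, 18].

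The tools themselves are classical. The pointwise estimate, Lemma 2 below, is a variant of Oru's inequality (see [2]), and it is proved by splitting a sum in the manner of Hedberg [10]. Oru's inequality is also the starting point of [9], and Johnsen and Sickel [13] used it to prove the Sobolev embedding. Inequality (2) is a discrete refined Sobolev inequality of the type in [7], applied to a truncation. Thresholding of wavelet coefficients is the method of [3], and the majorant in Lemma 3 is a frequency envelope in the sense of Tao [16]. What we have not found elsewhere is the double use of (2), and the derivation of both endpoint embeddings from the same lemma.

As in [9], it is a standing hypothesis that $\Phi$ characterizes both $Y$ and $X$. This is stated precisely as condition (W) in Subsection 3.1. The supplementary topics of [9] (non-limiting embeddings, errors in $L_1$, approximation spaces with finite second index) are not treated.

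Section 2 states the results and Section 3 proves them. The proof of Theorem 1 is complete at the end of Subsection 3.4.

### Notation

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $d$, the parameters of the spaces and $\Phi$. If also $B\lesssim A$, we write $A\asymp B$. A set $\Lambda$ has cardinality $\#\Lambda$ and indicator $\chi_\Lambda$. We put $1/\infty=0$. The set of half-open dyadic cubes of side length $2^{-j}$ in $\mathbb R^d$ is $\mathcal D_j$, and $\mathcal D:=\bigcup_{j\in\mathbb Z}\mathcal D_j$. Lizorkin–Triebel spaces always have $p<\infty$.

## 2 The order of the widths of best m-term approximation

### 2.1 Widths and homogeneous spaces

**Theorem 1.** *Assume (1) with $p_1<\infty$, and let $0<q_0,q_1\le\infty$. If $\Phi$ satisfies (W) for both spaces, then*
$$\sigma_m\Big(\dot F^{s_0}_{p_0,q_0}(\mathbb R^d),\dot F^{s_1}_{p_1,q_1}(\mathbb R^d),\Phi\Big)\asymp m^{-\frac1{p_0}+\frac1{p_1}},\qquad m\in\mathbb N.$$

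All four types of pairs fit into one formula. For a space with parameters $(s,p,q)$, put $q^*:=q$ if it is a Besov space and $q^*:=p$ if it is a Lizorkin–Triebel space.

**Theorem 2.** *Let $Y$ and $X$ be homogeneous Besov or Lizorkin–Triebel spaces on $\mathbb R^d$, with parameters $(s_0,p_0,q_0)$ and $(s_1,p_1,q_1)$, where $0<q_0,q_1\le\infty$. Assume (1), $q_0^*\le q_1^*$, and (W) for both spaces. Then $Y\hookrightarrow X$ and*
$$\sigma_m(Y,X,\Phi)\asymp m^{-r},\quad m\in\mathbb N,\qquad r:=\min\Big(\frac1{p_0}-\frac1{p_1},\ \frac1{q_0^*}-\frac1{q_1^*}\Big). \tag{3}$$

**Remark 1.** (i) Written out, (3) gives Theorems 1–4 of [9], in this order:

| $Y$ | $X$ | condition | $r$ |
|---|---|---|---|
| $\dot F$ | $\dot F$ | none | $1/p_0-1/p_1$ |
| $\dot B$ | $\dot F$ | $q_0\le p_1$ | $1/\max(p_0,q_0)-1/p_1$ |
| $\dot F$ | $\dot B$ | $p_0\le q_1$ | $1/p_0-1/\min(p_1,q_1)$ |
| $\dot B$ | $\dot B$ | $q_0\le q_1$ | $\min(1/p_0-1/p_1,\ 1/q_0-1/q_1)$ |

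(ii) Example 2 below shows that there is no continuous embedding if $q_0^*>q_1^*$.

### 2.2 Widths and inhomogeneous spaces

For an open set $\Omega$ and an inhomogeneous space $Z$ on $\mathbb R^d$, let $Z(\Omega)$ be the space of restrictions to $\Omega$, with the quotient quasi-norm. Let $\Phi_\Omega$ consist of the restrictions of those elements of $\Phi$ whose support meets $\Omega$.

**Theorem 3.** (i) *Theorems 1 and 2 hold for inhomogeneous spaces on $\mathbb R^d$, with the inhomogeneous wavelet system.*

(ii) *Let $Y,X,\Phi$ be as in (i), with compactly supported wavelets, and let $\Omega$ be nonempty, bounded and open. Then $\sigma_m(Y(\Omega),X(\Omega),\Phi_\Omega)\asymp m^{-r}$ for $m\in\mathbb N$, with $r$ as in (3).*

## 3 Proofs

Until Subsection 3.7 we work on $\mathbb R^d$ and treat homogeneous and inhomogeneous spaces together.

### 3.1 Sequence spaces and wavelets

Let $c=(c_Q)_{Q\in\mathcal D}$ be a sequence of nonnegative numbers. Write $c_j(x):=c_Q$, where $Q$ is the cube of $\mathcal D_j$ containing $x$. Define
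$$\|c\,|b_{p,q}\|:=\Big\|\big(\|(c_Q)_{Q\in\mathcal D_j}|\ell_p\|\big)_{j\in\mathbb Z}\Big|\ell_q\Big\|,\qquad
\|c\,|f_{p,q}\|:=\Big(\int_{\mathbb R^d}\big\|(2^{jd/p}c_j(x))_{j\in\mathbb Z}\big|\ell_q\big\|^p\,dx\Big)^{1/p}.$$
Both expressions are nondecreasing in $c$ and nonincreasing in $q$. The first is also nonincreasing in $p$. For $p<\infty$ we have
$$\int_{\mathbb R^d}2^{jd}c_j(x)^p\,dx=\sum_{Q\in\mathcal D_j}c_Q^p,\qquad\text{hence}\qquad \|c\,|f_{p,p}\|^p=\|c\,|b_{p,p}\|^p=\sum_{Q\in\mathcal D}c_Q^p. \tag{4}$$

The orthonormal system $\Phi$ consists of the functions
$$\psi_Q^e(x)=2^{jd/2}\psi^e(2^jx-k),\qquad Q=2^{-j}([0,1)^d+k),\quad e\in E_j.$$
In the homogeneous case $E_j=\{0,1\}^d\setminus\{0\}$ for all $j$. In the inhomogeneous case $E_j$ is empty for $j<0$, and $E_0$ also contains $e=0$, which labels the scaling function. So each cube carries at most $2^d$ functions. We normalize the coefficients of a distribution $g$ by
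$$c_Q(g):=2^{j(\gamma+d/2)}\max_{e\in E_j}|\langle g,\psi^e_Q\rangle|,\qquad Q\in\mathcal D_j, \tag{5}$$
where an empty maximum is $0$.

Let $Z$ be a Besov or Lizorkin–Triebel space with $s-d/p=\gamma$, and let $\mathbf z$ be $b_{p,q}$ or $f_{p,q}$, respectively. The hypothesis on $\Phi$ is the usual one.

> **(W)** The map $g\mapsto(\langle g,\psi_Q^e\rangle)_{Q,e}$ is a bijection from $Z$ onto the arrays for which the sequence (5) has finite quasi-norm in $\mathbf z$. Its inverse is given by the wavelet series, which converges in the sense of distributions (modulo polynomials in the homogeneous case). Moreover, $\|g\,|Z\|\asymp\|c(g)\,|\mathbf z\|$.

Meyer wavelets satisfy (W) for all parameters. For inhomogeneous spaces, so do Daubechies wavelets of smoothness greater than $\max(s,\,d/\min(1,p,q)-d-s)$. See [5, 15], [17, Thm. 1.20], and the conditions collected in [9, Subsect. 4.1].

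Let $\mathbf y$ and $\mathbf x$ be the sequence spaces of $Y$ and $X$. By (1), the same sequence $c(g)$ serves for both. We say that $(\mathbf y,\mathbf x)$ **has order $r$** if for every $c$ with $0<\|c\,|\mathbf y\|<\infty$ and every real $M>0$ there is a set $\Lambda\subset\mathcal D$ with
$$\#\Lambda\le M,\qquad \|c\,\chi_{\mathcal D\setminus\Lambda}\,|\mathbf x\|\lesssim M^{-r}\,\|c\,|\mathbf y\|. \tag{6}$$
When checking (6), we may multiply $c$ by any positive number.

**Lemma 1.** *If $(\mathbf y,\mathbf x)$ has order $r$, then $Y\hookrightarrow X$ and $\sigma_m(Y,X,\Phi)\lesssim m^{-r}$.*

**Proof.** The choice $M=1/2$ forces $\Lambda=\emptyset$, so (W) gives the embedding. Now let $g\in Y$ be nonzero and apply (6) to $c(g)$ with $M=2^{-d}m$. The part $h$ of the wavelet series of $g$ belonging to the cubes in $\Lambda$ has at most $m$ terms. Since $c(g-h)=c(g)\chi_{\mathcal D\setminus\Lambda}$, condition (W) gives $\|g-h\,|X\|\lesssim m^{-r}\|g\,|Y\|$. ∎

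### 3.2 An inequality of Gagliardo–Nirenberg type

**Lemma 2.** *Let $0<p_0<p_1<\infty$ and $0<q\le\infty$. There is a constant $C_q=C(p_0,p_1,q)>0$ such that*
$$\big\|\big(w_j^{1/p_1}\min(a_j,1)\big)_{j\in\mathbb Z}\,\big|\ell_q\big\|^{p_1}\le C_q\,\sup_{j\in\mathbb Z}\,w_j\,a_j^{p_0}$$
*whenever $a_j\ge0$ and $w_{j+1}\ge\sqrt2\,w_j>0$ for all $j$.*

**Proof.** We may assume that the supremum is positive and finite. Both sides are homogeneous of degree one in $w$, so we may take it to be $1$. Then $a_j\le w_j^{-1/p_0}$, and the $j$-th entry on the left is at most
$$\min\big(w_j^{1/p_1},\ w_j^{1/p_1-1/p_0}\big).$$
Use the first bound for the weights $w_j\le1$. Listed downwards, these weights are at most $1,2^{-1/2},2^{-1},\dots$ Use the second bound for the weights $w_j>1$. Listed upwards, these are at least $1,2^{1/2},2,\dots$ Since $1/p_1>0>1/p_1-1/p_0$, the entries are dominated by two decaying geometric sequences that depend only on $p_0$ and $p_1$. ∎

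Taking $w_j=2^{jd}$ and $a_j=c_j(x)$, and integrating over $x$, gives inequality (2).

### 3.3 Estimates from below

We use the two test configurations of [9, Subsect. 4.6.1]. Let $\Gamma$ consist of $2m$ pairwise disjoint dyadic cubes of levels $j\ge0$, and let $\Gamma'\subset\Gamma$ have $n\ge1$ elements. Each point lies in at most one of the cubes, so $\|\chi_{\Gamma'}|f_{p,q}\|=n^{1/p}$.

**Example 1.** If all the cubes have the same level, then $\|\chi_{\Gamma'}|b_{p,q}\|=n^{1/p}$. So the quasi-norm is $n^{1/p}$ in both scales.

**Example 2.** If the levels are pairwise different, then $\|\chi_{\Gamma'}|b_{p,q}\|=n^{1/q}$. So the quasi-norm is $n^{1/q^*}$ in both scales.

Choose one wavelet for each cube in $\Gamma$, and let $g$ be a linear combination of these $2m$ wavelets with $c(g)=\chi_\Gamma$. An $m$-term approximant $h$ omits at least $m$ of them. By orthogonality, $c(g-h)\ge\chi_{\Gamma'}$ for some $\Gamma'\subset\Gamma$ with $\#\Gamma'=m$. Dividing by $\|g\,|Y\|$ and using (W) in the two examples, we obtain
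$$\sigma_m(Y,X,\Phi)\gtrsim\max\Big(\frac{m^{1/p_1}}{(2m)^{1/p_0}},\ \frac{m^{1/q_1^*}}{(2m)^{1/q_0^*}}\Big)\asymp m^{-r}. \tag{7}$$

### 3.4 Proof of Theorem 1

By (7), Lemma 1 and monotonicity in $q_0$, it is enough to show the following.

**Proposition 1.** *For $0<p_0<p_1<\infty$ and $0<q_1\le\infty$, the pair $(f_{p_0,\infty},f_{p_1,q_1})$ has order $1/p_0-1/p_1$.*

**Proof.** Scale $c$ so that $C_{p_1}\|c\,|f_{p_0,\infty}\|^{p_0}=M$, and put $\Lambda:=\{Q:c_Q>1\}$. By (4) and by (2) with $q=p_1$,
$$\#\Lambda\le\sum_{Q\in\mathcal D}\min(c_Q,1)^{p_1}=\|\min(c,1)\,|f_{p_1,p_1}\|^{p_1}\le M.$$
By (2) with $q=q_1$,
$$\|c\,\chi_{\mathcal D\setminus\Lambda}\,|f_{p_1,q_1}\|\le\|\min(c,1)\,|f_{p_1,q_1}\|\lesssim M^{1/p_1}\asymp M^{-\frac1{p_0}+\frac1{p_1}}\,\|c\,|f_{p_0,\infty}\|.\qquad∎$$

**Remark 2.** The entries left over in this proof are at most $1\asymp M^{-1/p_0}\|c\,|f_{p_0,\infty}\|$. Running it with $p_1=2p_0$, we therefore see that $(f_{p_0,\infty},b_{\infty,\infty})$ has order $1/p_0$.

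### 3.5 The embeddings of Franke and Jawerth

The next lemma is needed only for the two mixed cases of Theorem 2 in which $r=0$.

**Lemma 3.** *Let $0<p_0<p_1<\infty$ and $0<q\le\infty$. Then*
$$\text{(a)}\quad\|c\,|f_{p_1,q}\|\lesssim\|c\,|b_{p_0,p_1}\|,\qquad\qquad\text{(b)}\quad\|c\,|b_{p_1,p_0}\|\lesssim\|c\,|f_{p_0,\infty}\|.$$

**Proof.** *Step 1. Choice of the weight.* By monotone convergence we may assume that $c$ is nonzero and finitely supported. Let $b_{u,v}$ be the Besov sequence space in the assertion, so that $(u,v)=(p_0,p_1)$ in (a) and $(u,v)=(p_1,p_0)$ in (b). Put
$$A_j:=\|(c_Q)_{Q\in\mathcal D_j}|\ell_u\|,\qquad S:=\sum_jA_j^v=\|c\,|b_{u,v}\|^v,\qquad \beta_j:=\Big(\sum_i2^{-|i-j|/2}A_i^v\Big)^{1/v}>0.$$
Then
$$c_j(x)\le A_j\le\beta_j,\qquad\sum_j\beta_j^v\le6S,\qquad\beta_{j+1}^v\ge2^{-1/2}\beta_j^v.$$
So Lemma 2 applies to $w_j=2^{jd}\beta_j^v$ and $a_j=c_j(x)/\beta_j\le1$. It gives
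$$\big\|\big(2^{jd/p_1}\beta_j^{v/p_1-1}c_j(x)\big)_j\big|\ell_q\big\|^{p_1}\le C_q\sup_j\,2^{jd}\beta_j^{v-p_0}c_j(x)^{p_0}. \tag{8}$$

*Step 2. Proof of (a).* Here $v=p_1$, so $\beta_j$ disappears from the left of (8). Bound the supremum by the sum and integrate, using (4):
$$\|c\,|f_{p_1,q}\|^{p_1}\le C_q\sum_j\beta_j^{p_1-p_0}A_j^{p_0}\le C_q\sum_j\beta_j^{p_1}\le6\,C_q\,S.$$

*Step 3. Proof of (b).* Here $v=p_0$, so $\beta_j$ disappears from the right of (8). Take $q=p_1$ and integrate:
$$T:=\sum_j\beta_j^{p_0-p_1}A_j^{p_1}\le C_{p_1}\|c\,|f_{p_0,\infty}\|^{p_0}.$$
With $\theta=p_0/p_1$, Hölder's inequality yields
$$S=\sum_j\big(\beta_j^{p_0-p_1}A_j^{p_1}\big)^\theta\big(\beta_j^{p_0}\big)^{1-\theta}\le T^\theta(6S)^{1-\theta}.$$
Since $0<S<\infty$, it follows that $S\lesssim T$. ∎

### 3.6 Proof of Theorem 2

The lower bound is (7). By Lemma 1, it remains to show that $(\mathbf y,\mathbf x)$ has order $r$ in the last three rows of the table in Remark 1.

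*Step 1. The pair $(b_{p_0,q_0},f_{p_1,q_1})$.* Put $t:=\max(p_0,q_0)\le p_1$. If $t<p_1$, then (4) and monotonicity give
$$\|c\,|f_{t,\infty}\|\le\|c\,|b_{t,t}\|\le\|c\,|b_{p_0,q_0}\|,$$
and Proposition 1 gives the order $1/t-1/p_1=r$. If $t=p_1$, then $q_0=p_1$ and $r=0$. In that case take $\Lambda=\emptyset$ and use Lemma 3(a).

*Step 2. The pair $(f_{p_0,q_0},b_{p_1,q_1})$.* We may assume $q_0=\infty$. Put $t:=\min(p_1,q_1)\ge p_0$, so that $\|c\,|b_{p_1,q_1}\|\le\|c\,|b_{t,t}\|$. If $p_0<t<\infty$, then $b_{t,t}=f_{t,t}$, and Proposition 1 gives the order $1/p_0-1/t=r$. If $t=\infty$, use Remark 2.

If $t=p_0$, then $q_1=p_0$ and $r=0$. Take $\Lambda=\emptyset$ and use Lemma 3(b). When $p_1=\infty$, first apply $\|c\,|b_{\infty,p_0}\|\le\|c\,|b_{2p_0,p_0}\|$.

*Step 3. The pair $(b_{p_0,q_0},b_{p_1,q_1})$.* If $q_0=q_1$, then $r=0$, and $\Lambda=\emptyset$ works by monotonicity. Let $q_0<q_1$, so that $q_0<\infty$ and $r>0$. Define $u$ and $v$ by
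$$\frac1u=\frac1{p_0}-r,\qquad\frac1v=\frac1{q_0}-r.$$
Then $p_0<u\le p_1$ and $q_0<v\le q_1$, so it suffices to estimate the error in $b_{u,v}$. This is the case considered by Kyriazis [14]. We prove it by applying Stechkin's standard argument on each level.

Put $A_j:=\|(c_Q)_{Q\in\mathcal D_j}|\ell_{p_0}\|$, and scale $c$ so that $\sum_jA_j^{q_0}=M$. On each level with $A_j>0$, put into $\Lambda$ the cubes with
$$c_Q>\lambda_j:=A_j^{1-q_0/p_0}.$$
There are at most $(A_j/\lambda_j)^{p_0}=A_j^{q_0}$ of them, so $\#\Lambda\le M$. The remaining entries of this level are at most $\lambda_j$. Their $\ell_u$ quasi-norm is therefore at most
$$\lambda_j^{1-p_0/u}A_j^{p_0/u}=\lambda_j^{rp_0}A_j^{1-rp_0}=A_j^{1-rq_0}=A_j^{q_0/v}.$$
Consequently
$$\|c\,\chi_{\mathcal D\setminus\Lambda}\,|b_{u,v}\|\le M^{1/v}=M^{-r}\,\|c\,|b_{p_0,q_0}\|.$$
These estimates remain valid if $u$ or $v$ is infinite. ∎

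### 3.7 Proof of Theorem 3

Part (i) has been proved along with Theorems 1 and 2. We turn to (ii).

*Step 1. Estimate from above.* Extend $g\in Y(\Omega)$ to $\mathbb R^d$ with at most twice its quasi-norm. Approximate the extension by (i) and restrict to $\Omega$. Restriction does not increase the error, and it removes the wavelets whose support misses $\Omega$.

*Step 2. Estimate from below.* Choose $2m$ disjoint open balls in $\Omega$. For every sufficiently large $j$, each ball contains a cube of $\mathcal D_j$ together with the supports of its wavelets. So both examples of Subsection 3.3 can be built from wavelets supported in $\Omega$. The resulting $g$ satisfies $\|g|_\Omega\,|Y(\Omega)\|\le\|g\,|Y\|$.

Let $h$ be a combination of at most $m$ elements of $\Phi$, and let $G\in X$ be any extension of $(g-h)|_\Omega$. The distributions $G$ and $g-h$ agree on $\Omega$, so they have the same coefficient against every wavelet supported in $\Omega$. Hence $c(G)\ge\chi_{\Gamma'}$ for some $\Gamma'\subset\Gamma$ with $\#\Gamma'=m$. Applying (W) and taking the infimum over $G$ and $h$ gives (7) on $\Omega$. ∎
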